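\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yo}{\mathring{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Sharp Memory Exponents for Attitude Observation\\
with a Drifting Angular Acceleration Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much memory is needed to estimate the attitude of a rigid body from angular acceleration and two direction measurements in white noise. Nothing is assumed about the motion, not even a bound on its speed. Memory is the number of bits retained about the direction measurements, while computation and access to the inertial signal are free. If the angular acceleration is unbiased, $O(\log t)$ bits at time $t$ give a long-run mean square error that vanishes with the noise, uniformly over all motions. If it has a random walk bias, we obtain the same guarantee with $O(t^\gamma)$ bits for every $\gamma>7/6$. For $\gamma<7/6$ we prove that every observer has a worst-case error at least that of guessing an angle at random, however weak the noise and the drift. For rotation about a known fixed axis the critical exponent is $1/2$. In particular, the guarantee available for second order kinematics cannot be extended to a drifting bias by any filter with a fixed number of states and polylogarithmic word length.
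\end{abstract}

\section{INTRODUCTION}

This paper asks how far a measurement of angular acceleration can replace a gyroscope in attitude estimation. Ng, van Goor, Mahony and Hamel~\cite{Ng19} extracted this measurement from an array of accelerometers and combined it with two known directions. Their observer for the second order attitude kinematics has six states and is almost globally stable. Its intended uses include bodies that spin fast enough to saturate a gyroscope, so guarantees that do not depend on the speed are of particular interest. The first extension proposed in~\cite{Ng19} is to account for sensor bias. In accelerometer arrays this bias is commonly modelled as a random walk~\cite{Carlsson22}, which raises the order of the error kinematics from two to three.

Gyroscope bias has a mature theory. A constant bias can be estimated almost globally on the rotation group~\cite{Mahony08}, and globally if the observer evolves in a Euclidean space~\cite{Batista12,Martin17}. Invariant Kalman filters have local convergence guarantees for group affine systems~\cite{Barrau17}, and the symmetry used in~\cite{Ng19} has been carried over to other Lie groups~\cite{Ng20} and to biased inertial navigation~\cite{Fornasier25}. In these designs a further source of error is handled by adding a few states. The single-axis counterpart is the phase-locked loop, where noise and acquisition have long been studied for particular loop structures~\cite{Viterbi63,Aguirre85}. None of these works decides whether some finite-dimensional design can stay accurate in noise, for all motions, once the third integrator is present.

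Limits that apply to all algorithms are known in other settings. Data-rate theorems for linear systems~\cite{Nair04} restrict the channel that follows an encoder with unlimited memory. Memory and communication bounds in statistics~\cite{Shamir14,Braverman16,Raz17,Barnes20,Wu26} are closer to our question, but these results concern a fixed parameter and independent samples. Here the hidden state moves, and the observer has unlimited time in which to find it.

We work with the measurements of~\cite{Ng19}, namely angular acceleration and two directions, and add white noise. As in that paper, the centripetal part of the accelerometer signals is not used. Performance is the long-run mean square attitude error in the worst case over motions, with no speed limit. Only information retained about the direction measurements is counted as memory. The contributions are the following.
\begin{itemize}
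\item With a random walk bias, every observer that uses $O(t^\gamma)$ bits with $\gamma<7/6$ has a worst-case error at least that of a uniformly random angle. This holds at all positive levels of drift and direction noise, and even if the observer keeps all of its past states (Theorem~\ref{th:lower}).
\item The exponent is sharp. For every $\gamma>7/6$ we construct an observer with $O(t^\gamma)$ bits whose worst-case error vanishes with the noise (Theorem~\ref{th:upper}). For a known fixed axis, both statements hold with $1/2$ in place of $7/6$.
\item If the number of bits written per unit time is bounded, perfect initialisation does not help. The attitude is eventually lost for almost every fixed-axis motion whose angular acceleration is a Brownian path of the same intensity as the bias (Theorem~\ref{th:bounded}).
\item Without the bias, nine states of $O(\log t)$ bits each suffice for all motions (Theorem~\ref{th:unbiased}). The observer is of a known type~\cite{Batista12,Martin17}, and the result shows that the obstruction first appears at order three.
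\end{itemize}

A count suggests the exponents. The integrated angular acceleration is uncertain by $t^{3/2}$ in each of $d$ directions. With about $m$ bits one can record a band of width $m$, and so inspect one of $(t^{3/2}/m)^d$ cells. Inspecting all cells in time $t$ requires $m\ge t^{3/2-1/d}$. This is not a proof, since without the bias the same count would wrongly predict $t^{1/6}$ for $d=3$. One must also exclude observers that accumulate weak evidence about many cells at once. We do so by truncating the posterior, an idea used by Raz~\cite{Raz17}, and controlling what remains by a martingale argument of the kind used for polymers in weak disorder~\cite{Bolthausen89}. The value $7/6$ further requires a Fourier extension estimate, which we obtain from convolution powers as in Chen~\cite{Chen14}.

Section 2 defines the measurements and the class of observers. Section 3 constructs motions that are hard to observe, and Section 4 proves the lower bounds. Section 5 gives the observer designs and their analysis. Section 6 concludes.

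\section{PROBLEM FORMULATION}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Frobenius norm of a matrix or the $L^2$ norm of a function of time. The matrix $\Omega^\times$ is defined by $\Omega^\times v=\Omega\times v$. A \emph{motion} is a solution on $[0,\infty)$ of
\begin{equation}
\dot R=R\Omega^\times,\qquad \dot\Omega=\theta,\qquad R\in\SO(3),
\end{equation}
with $\theta$ continuous and otherwise arbitrary.

\subsection{Measurement of Angular Acceleration}

The time integral $u$ of the measured angular acceleration satisfies
\begin{equation}
\td u=(\theta+b)\,\td t+\sigma\,\td B,\qquad u(0)=0,\qquad b(t)=b_0+\sigma_bB'(t),
\end{equation}
where $B,B'$ are independent standard Brownian motions in $\R^3$ and $\sigma,\sigma_b\ge0$. Thus $u=\Omega+D$, with the \emph{drift}
\[
D(t)=-\Omega(0)+\int_0^tb+\sigma B(t).
\]
A \emph{scenario} is a deterministic motion together with a value of $b_0$. Let $\calS_3$ be the set of all scenarios, and $\calS_1$ the subset in which $R(t)$ is always a rotation about $e_3$. In $\calS_d$ the angular velocity lies in $\V_d$, where $\V_3=\R^3$ and $\V_1=\R e_3$. Define
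\[
\gamma_d=\frac32-\frac1d,\qquad\text{so that}\qquad \gamma_1=\frac12,\quad\gamma_3=\frac76 .
\]

\subsection{Measurement of Orientation}

Let $\yo=(\yo_1,\yo_2)\in\R^6$ be a pair of known non-collinear unit vectors. Matrices act on each member of a pair. The output is
\begin{equation}
\td Y=y\,\td t+r\,\td W,\qquad y=R^\top\yo,\qquad r>0,
\end{equation}
where $W$ is a standard Brownian motion in $\R^6$, independent of $(B,B')$.

For $v\in\R^6$ let $\Pi(v)$ be a measurably chosen minimiser of $|v-Q^\top\yo|$ over $Q\in\SO(3)$. The triangle inequality and non-collinearity give
\begin{equation}\label{eq:wahba}
|\Pi(v)^\top\yo-y|\le2|v-y|,\qquad \|Q-R\|\le C_0|Q^\top\yo-y|,
\end{equation}
with $C_0$ depending only on $\yo$.

\subsection{Observers and Their Memory}

Time is divided into \emph{frames} $[k,k+1)$, $k\ge0$. The frame length is arbitrary and is taken as the unit of time. At the end of frame $k$ an \emph{observer} writes a word $M_k$ that takes at most $2^{m_k}$ values. The word is a measurable function of $M_{k-1}$, the increments of $Y$ in that frame, and the history of $u$. For $t$ in frame $k$, the estimate $\hat R(t)\in\SO(3)$ is a measurable function of the same data up to time $t$. These functions may depend on time and on $\sigma,\sigma_b,r$. A \emph{logging observer} may also read all earlier words.

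The error in a given scenario is
\[
J=\limsup_{T\to\infty}\frac1T\int_0^T\E\|\hat R(t)-R(t)\|^2\,\td t .
\]
One has $\|\hat R-R\|^2=6-2\tr(\hat R^\top R)\le8$. An estimate that is wrong by a uniformly random angle about some axis has mean square error $4$. Our upper bounds use the quantities
\begin{equation}\label{eq:eps}
\eps^2=\sigma^{1/2}r^{3/2}+\sigma_b^{1/3}r^{5/3},\qquad\tau=r^2/\eps^2,
\qquad\text{which satisfy}\qquad \sigma^2\tau^3\le\eps^2,\quad\sigma_b^2\tau^5\le\eps^2 .
\end{equation}

\begin{remark}
Any recursive estimator fits this definition once its state is rounded at the end of each frame. This includes extended and equivariant Kalman filters, hybrid observers and particle filters. Logging observers also include smoothers that keep a digital summary of every frame, and exact copies of the kinematics that receive one quantised correction per frame. Some restriction on precision is unavoidable at this generality, since one exact real number can hold any record.
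\end{remark}

\section{AMBIGUOUS MOTIONS OF THE ATTITUDE SYSTEM}

Throughout Sections 3 and 4 we assume $\sigma_b>0$. A body that spins rapidly about a body axis $n(t)$ reveals essentially only the component of an angular velocity perturbation along $n(t)$. We use this to encode a three-dimensional drift in a single phase.

\subsection{A Path for the Spin Axis}

For $n:[0,1]\to S^2$ and $z\in L^2([0,1];\mathbb C)$ put
\[
\Gamma(t)=\int_0^tn,\qquad \mathcal Tz(\xi)=\int_0^1e^{i\xi\cdot\Gamma(t)}z(t)\,\td t .
\]
Suppose $n\cdot e_3\ge1/2$, and let $\xi$ be Gaussian in $\V_d$ with covariance $N^2I$ and any mean. Then $|\E e^{i\xi\cdot(\Gamma(t)-\Gamma(t'))}|\le e^{-N^2(t-t')^2/8}$, and Schur's test gives
\begin{equation}\label{eq:L2}
\E|\mathcal Tz(\xi)|^2\le6N^{-1}\|z\|^2 .
\end{equation}
We need a similar bound on the sixth moment. Random fractal measures with bounded convolution powers are constructed in~\cite{ChenSeeger17,Shmerkin16}. Our measure must be arclength on a curve, but it may depend on $N$.

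\begin{lemma}\label{lem:curve}
For every $\kappa>0$ and $N\ge2$ there is a smooth $n:[0,1]\to S^2$ with $n\cdot e_3\ge1/2$ such that, for every $z$ and every Gaussian $\xi$ in $\R^3$ with covariance $N^2I$,
\[
\E|\mathcal Tz(\xi)|^6\le C_\kappa N^{-3+\kappa}\|z\|^6 .
\]
\end{lemma}

\begin{proof}
Take a smooth $\chi:\R\to[0,1]$ supported in $(-1,1)$, equal to one on $[-\frac12,\frac12]$, with $|\chi'|\le3$. Let $H=\lceil\log_2N\rceil+2$ and
\[
\psi(t)=\frac1{6H}\sum_{j=1}^H\sum_{l\in\mathbb Z}2^{-j}\chi(2^jt-l)\,\alpha_{jl},
\]
with $\alpha_{jl}$ independent and uniform on $[-1,1]^2$. Each coordinate of $\psi'$ is at most one in modulus, so the curve $\Gamma_0(t)=(\psi(t),t)$ has speed in $[1,\sqrt3]$. For a cube $\mathcal C$ of the grid of side $1/N$, let $\mu(\mathcal C)$ be the volume of the set of triples $(t_1,t_2,t_3)\in[0,1]^3$ with $\sum_i\Gamma_0(t_i)\in\mathcal C$. The third coordinate confines these triples to a deterministic slab, in which $t_1+t_2+t_3$ ranges over an interval of length $1/N$.

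Fix an integer $q$ and consider $q$ triples in the slab. Put $\delta_1=1$. For $a>1$ let $\delta_a$ be the largest distance from a time in triple $a$ to the set of times in the earlier triples. Let $t$ attain this distance, with $t$ any time of the triple if $a=1$. If $\delta_a\ge1/N$, choose $j$ with $\delta_a/4<2^{-j}\le\delta_a/2$, so that $1\le j\le H$, and let $l$ be an integer nearest to $2^jt$. The bump with index $(j,l)$ equals one at $t$ and vanishes at all times of the earlier triples. As it is nonnegative, $\alpha_{jl}$ enters the sum for triple $a$ with a coefficient of at least $\delta_a/(24H)$. Condition on all other coefficients and use induction on $a$. The probability that all $q$ sums lie in $\mathcal C$ is then at most
\[
\prod_{a=1}^q\min\{1,(12H/(N\delta_a))^2\}.
\]
Given the earlier triples, the part of the slab where $\delta_a\le\delta$ has volume at most $(6q\delta)^2/N$. Summing over dyadic $\delta$ between $1/N$ and $1$ shows that each factor integrates to at most $C_qH^3N^{-3}$. Integrating from the last triple to the first,
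\[
\E\,\mu(\mathcal C)^q\le(C_qH^3N^{-3})^q .
\]
Only $O(N^3)$ cubes can be reached. Hence some realisation has $\max_{\mathcal C}\mu(\mathcal C)\le C_qN^{3/q}H^3N^{-3}$, which is at most $C_\kappa N^{-3+\kappa}$ if $q>3/\kappa$.

Parametrise this realisation by arclength and let $n$ be its tangent on $[0,1]$. Then $n\cdot e_3\ge1/\sqrt3$, and volumes of sets of triples grow by a factor of at most $3^{3/2}$. Finally, $\E|\mathcal Tz(\xi)|^6$ is a quadratic form in $z(t_1)z(t_2)z(t_3)$ whose kernel has modulus
\[
\exp\Big(-\tfrac12N^2\big|\textstyle\sum_i\Gamma(t_i)-\sum_i\Gamma(t_i')\big|^2\Big).
\]
Its integral over $(t_1',t_2',t_3')$ is at most $C\max_{\mathcal C}\mu(\mathcal C)$. Schur's test completes the proof.
\end{proof}

\subsection{Lift onto the Group}\label{sec:lift}

Fix $\kappa>0$ and a large integer $k_0$, and write $\bar k=k+k_0$. Constants $C$ in this section and the next never depend on $k_0$ or on frame indices.

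Let $s=\sigma_b/\sqrt2$. Let $\dot X/s$ and $\dot U/s$ be independent standard Brownian motions in $\V_d$, where $(X,\dot X)$ starts from zero at time $-k_0$ and $(U,\dot U)$ starts from zero at time $0$. Given $\dot X(k)$, each coordinate of $X(k)$ in $\V_d$ has variance $N_k^2=s^2\bar k^3/12$.

For $d=1$ put $n\equiv e_3$. For $d=3$ let $n$ on frame $k$ be the path of Lemma~\ref{lem:curve} with parameters $\kappa/2$ and $N_k$. With $\phi_0$ uniform on $[0,2\pi)$ and independent of everything else, define
\[
\Xi=X+U,\qquad \phi(t)=\phi_0+\int_0^tn\cdot\Xi .
\]

\begin{lemma}\label{lem:lift}
For every $\eta>0$ there are a smooth deterministic motion $S$, with angular velocity $\Omega_S$, and a motion $R$ determined by $(\phi_0,\Xi)$, with angular velocity $\Omega_S+\Xi$, such that
\[
\E\int_0^\infty\|R-\bar R\|^2\,\td t\le\eta^2,\qquad \bar R=\exp(\phi\,e_3^\times)S .
\]
For $d=1$ one can take $S=I$ and $R=\bar R$.
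\end{lemma}

\begin{proof}
The case $d=1$ is immediate. For $d=3$ choose on frame $k$ a smooth rotation $S_0(t)$ with $S_0^\top e_3=n$, and put $S=\exp(\omega_kt\,e_3^\times)S_0$. The mean of the first factor over a period is $e_3e_3^\top$. Therefore
\[
A(t)=\int_k^t(S-e_3n^\top)
\]
tends to zero uniformly on the frame as $\omega_k\to\infty$. We make $S$ smooth across the integers by changing it on arbitrarily short intervals. For any $\eta'>0$ we can thus arrange $\|A\|\le\eta'2^{-k}$ on frame $k$.

Let $\dot F=F(S\Xi)^\times$ with $F(0)=I$, so that $FS$ has angular velocity $\Omega_S+\Xi$. Put $\bar F=\exp(\phi\,e_3^\times)$ and $E=F\bar F^\top$. Then $\dot E=F(\dot A\,\Xi)^\times\bar F^\top$. The derivatives of $F$ and $\bar F$ are bounded by $C|\Xi|$, so integration by parts gives, on frame $k$,
\[
\|E(t)-E(k)\|\le C\eta'2^{-k}\sup_{[k,k+1]}\big(|\Xi|+|\dot\Xi|+|\Xi|^2\big).
\]
The second moment of the supremum grows polynomially in $\bar k$. Hence $E(t)$ has an almost sure limit $E_\infty$, and $\E\int_0^\infty\|E-E_\infty\|^2\le\eta^2$ for small $\eta'$. Take $R=E_\infty^\top FS=E_\infty^\top E\bar R$.
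\end{proof}

We complete $R$ to a random scenario by choosing the bias
\[
b=\dot U-\dot X+b_\perp,
\]
where $b_\perp/\sigma_b$ is an independent standard Brownian motion in $\V_d^\perp$. The sum and the difference of two independent Brownian motions of equal intensity are independent. Thus $(b-b_0)/\sigma_b$ is a standard Brownian motion independent of $(R,b_0)$. Conditionally on the scenario, which lies in $\calS_d$, the measurements follow exactly the model of Section 2. On the other hand,
\[
\td u=(\dot\Omega_S+2\dot U+b_\perp)\,\td t+\sigma\,\td B,
\]
so $(u,U)$ is independent of the \emph{hidden path} $(\phi_0,X)$.

\subsection{The Reduced System}

The \emph{reduced system} has $\bar R$ in place of $R$, both in the output and in the error. By the Cameron--Martin formula, this changes the joint law of all variables by a relative entropy of at most $\eta^2/r^2$ on every time interval. By Pinsker's inequality,
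\begin{equation}\label{eq:transfer}
\text{the expected error integrals over frame $k$ differ by at most }8\eta/r+o(1)\text{ as }k\to\infty .
\end{equation}

We now work in the reduced system and condition on $(u,U)$. All bounds will be uniform in these variables and in $S$. Observing $Y$ is equivalent to observing
\[
\td Z=r^{-1}(S\,\td Y-e_3e_3^\top\yo\,\td t)=h\,\td t+\td\tilde W,\qquad h(t)=\re(e^{i\phi(t)}a),
\]
where $\tilde W$ is a standard Brownian motion and $a=r^{-1}(I-e_3e_3^\top+ie_3^\times)\yo$. The quantity $\rho=|h(t)|^2$ is constant. Write $h_k$ for the restriction of $h$ to frame $k$ and $Z^k$ for the increments of $Z$ there. Define
\[
I_k(z)=\int_k^{k+1}e^{i\phi(t)}z(t)\,\td t,\qquad\text{so that}\qquad\langle h_k,v\rangle=\re I_k(a^\top v).
\]

The error has the same form. Since $\exp(\phi e_3^\times)=e_3e_3^\top+\cos\phi\,(I-e_3e_3^\top)+\sin\phi\,e_3^\times$ and $\tr(\hat R^\top e_3e_3^\top S)\le1$,
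\begin{equation}\label{eq:error}
\int_k^{k+1}\|\hat R-\bar R\|^2\,\td t\ge4-\zeta_k,\qquad\zeta_k=|I_k(\hat z)|,\qquad
\hat z=2\tr\big(\hat R^\top(I-e_3e_3^\top-ie_3^\times)S\big).
\end{equation}
Here $|\hat z|\le4$, and $\hat z$ depends only on the observer's data.

Let $\nu$ be the law of the hidden path, and let $x_k=(\phi(k)\bmod2\pi,X(k),\dot X(k))$. Under $\nu$, the past and the future at time $k$ are independent given $x_k$.

\begin{lemma}\label{lem:spread}
For deterministic $z$ with $\|z\|=1$,
\begin{align}
\E_\nu|I_j(z)|^2&\le C\bar j^{-3/2},\qquad \E_\nu|I_j(z)|^{2d}\le C\bar j^{-3d/2+\kappa},\label{eq:spread}\\
\E_\nu\big[|I_j(z)|^2\mid x_k\big]&\le C\big(\bar j^{-3/2}+(k-j)^{-3/2}\big)\qquad(k\ge j+2).\label{eq:bridge}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\dot X$ over frame $j$. On that frame, $\phi(t)-\phi(j)$ equals $X(j)\cdot\int_j^tn$ plus a known function, which can be absorbed into the phase of $z$. The vector $X(j)$ is conditionally Gaussian with covariance $N_j^2I$. Now \eqref{eq:L2} and Lemma~\ref{lem:curve} give \eqref{eq:spread}.

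For \eqref{eq:bridge}, note that $|I_j(z)|$ depends only on $X$, and that $\phi(k)\bmod2\pi$ is independent of $X$ because $\phi_0$ is uniform. Condition on $\dot X$ over frame $j$ and on $\dot X(k)$. Then $X(j)$ and $X(k)-X(j+1)$ are independent Gaussians with coordinate variances $s^2\bar j^3/12$ and $s^2(k-j-1)^3/12$. Conditioning further on $X(k)$ fixes their sum, and leaves $X(j)$ with at least half the smaller variance. Apply \eqref{eq:L2}.
\end{proof}

\section{LIMITS OF OBSERVER DESIGN}

Let $\Prob_0$ be the law under which $Z$ is a standard Brownian motion. We use two classical inequalities.
\begin{itemize}
\item \emph{Gaussian concentration}~\cite{Ledoux96}. If $\E_0F=0$, and $F$ changes by at most $c\|v\|$ when $\int_0^{\cdot}v$ is added to $Z$, then $\E_0e^{\lambda F}\le e^{\lambda^2c^2/2}$ for all real $\lambda$.
\item \emph{Burkholder's inequality}~\cite{Burkholder73}, followed by Minkowski's. Martingale differences satisfy $\|\sum_j\Delta_j\|_q^2\le C_q\sum_j\|\Delta_j\|_q^2$ for $q\ge2$.
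\end{itemize}

\subsection{The Information in One Word}

Consider one frame and a signal $h$ with $\|h\|^2=\rho$. The likelihood ratio $L=\exp(\int h\cdot\td Z-\rho/2)$ satisfies $\E_0L^p=e^{p(p-1)\rho/2}$ for all real $p$. In particular,
\begin{equation}\label{eq:tail}
\|(L-K)_+\|_{L^2(\Prob_0)}\le C_pK^{-p}\qquad(K\ge1,\ p\ge1).
\end{equation}
The next lemma uses concentration to limit what a quantiser can learn, as is done for Fisher information in~\cite{Barnes20}.

\begin{lemma}\label{lem:word}
Let $h$ be random on a probability space with measure $\nu'$, independent of $Z$. Put
\[
\beta_p=\sup_{\|v\|=1}\|\langle h,v\rangle\|_{L^p(\nu')},\qquad \bar L=\min(L,K)-\E_0\min(L,K).
\]
Then, for $p,q\ge2$, every $w\in L^2(\nu')$, and every function $M$ of $Z$ with at most $2^m$ values,
\begin{align}
\big\|\E_{\nu'}[w\bar L]\big\|_{L^q(\Prob_0)}&\le C_qK\beta_2\|w\|_{L^2(\nu')},\label{eq:worda}\\
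\E_0\E_{\nu'}\big|\E_0[\bar L\mid M]\big|^p&\le C_pK^p\beta_p^p\,(m+1)^{p/2}.\label{eq:wordb}
\end{align}
\end{lemma}

\begin{proof}
The map $x\mapsto\min(e^{x-\rho/2},K)$ is $K$-Lipschitz. By H\"older's inequality, $F=\E_{\nu'}[w\bar L]$ satisfies the concentration inequality with $c=K\beta_p\|w\|_{p'}$, where $1/p+1/p'=1$. The case $p=2$ gives \eqref{eq:worda}.

For an event $A$ of positive probability, Jensen's inequality gives $e^{\lambda\E_0[F|A]}\le e^{\lambda^2c^2/2}/\Prob_0(A)$. Optimise over $\lambda$ and take the supremum over $\|w\|_{p'}\le1$ to obtain
\[
\big\|\E_0[\bar L\mid A]\big\|_{L^p(\nu')}\le K\beta_p\sqrt{2\log(1/\Prob_0(A))}.
\]
Apply this to the level sets of $M$. Those with $\Prob_0(A)<e^{-m-x}$ have total probability at most $e^{-x}$. Averaging the $p$th power gives \eqref{eq:wordb}.
\end{proof}

\subsection{The Memory Lower Bound}

\begin{theorem}\label{th:lower}
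Let $\sigma\ge0$, $\sigma_b,r>0$, $d\in\{1,3\}$ and $\gamma<\gamma_d$. Every logging observer with $m_k=O(k^\gamma)$ satisfies
\[
\sup_{\calS_d}J\ge4 .
\]
\end{theorem}

\begin{proof}
We may assume $\gamma\ge0$. Since $d(3/2-\gamma)>1$, we can fix $\kappa\in(0,1/10]$ and $q\ge4$ with
\begin{equation}\label{eq:choice}
\omega:=(1-1/q)\big(d(3/2-\gamma)-37\kappa\big)-\kappa>1 .
\end{equation}
We show that $\sup_k\E\zeta_k\to0$ in the reduced system as $k_0\to\infty$.

\emph{Step 1: Truncated likelihoods.}
Let $\Q=\nu\otimes\Prob_0$, and let $\|\cdot\|_q$ denote the norm of $L^q(\Q)$. Let $\calM_k$ be generated by $M_0,\dots,M_{k-1}$. For a fixed hidden path let $L_k$ be the likelihood ratio of frame $k$, and put $g_k=\E_0[L_k\mid\calM_{k+1}]$. This is the likelihood ratio of $M_k$ given the earlier words. Hence the true law of the hidden path, the words $M_0,\dots,M_{k-1}$ and $Z^k$ has density $L_k\prod_{j<k}g_j$ with respect to $\Q$.

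Put $K_k=\bar k^\kappa$ and $\delta_k=\bar k^{-5\kappa}$, and define
\begin{align*}
\bar g_k&=\E_0[\min(L_k,K_k)\mid\calM_{k+1}], &
G_k&=\bar g_k-\E_0\min(L_k,K_k),\\
\tilde g_k&=\min(\bar g_k,1+\delta_k), &
\Lambda_k&=\prod_{j<k}\tilde g_j,\qquad f_k=\E_\nu[\Lambda_k\mid x_k].
\end{align*}
Then $0\le\tilde g_k\le\bar g_k\le g_k$ and $\bar g_k-1\le G_k$.

\emph{Step 2: The truncated posterior stays spread out.}
We claim that, for large $k_0$,
\begin{equation}\label{eq:flat}
\|f_k\|_q\le2e^4\qquad\text{for all }k .
\end{equation}
This holds for $f_0=1$. Suppose it holds for all smaller indices, and let $l=\max(0,k-\lceil\bar k^{5\kappa}\rceil)$. For large $k_0$ one has $\sum_{j=l}^{k-1}\delta_j\le4$, so $\Lambda_k\le e^4\Lambda_l$. Also $\Lambda_{j+1}-\Lambda_j\le\Lambda_jG_j$. By the Markov property at time $j$,
\[
0\le f_k\le e^4\Big(1+\sum_{j<l}\Delta_j\Big),\qquad \Delta_j=\E_\nu[f_jG_j\mid x_k].
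\]
For fixed $x_k$ the $\Delta_j$ are martingale differences under $\Prob_0$. Given $\calM_j$, apply \eqref{eq:worda} with $\nu'=\nu(\cdot\mid x_k)$ and $w=f_j$. The variable $\Delta_j$ is a conditional expectation of the quantity bounded there, and $\beta_2$ is controlled by \eqref{eq:bridge}. Jensen's inequality therefore gives
\[
\|\Delta_j\|_q^2\le CK_j^2\big(\bar j^{-3/2}+(k-j)^{-3/2}\big)\|f_j\|_q^2 .
\]
Since $k-j>\bar k^{5\kappa}$ for $j<l$,
\[
\sum_{j<l}K_j^2\big(\bar j^{-3/2}+(k-j)^{-3/2}\big)\le C\big(k_0^{2\kappa-1/2}+\bar k^{2\kappa-5\kappa/2}\big)\le Ck_0^{-\kappa/2}.
\]
Burkholder's inequality yields $\|f_k\|_q\le e^4(1+Ck_0^{-\kappa/4})$, which closes the induction for large $k_0$.

\emph{Step 3: Truncation removes little mass.}
Since $\E_0[g_k\mid\calM_k]=1$,
\[
\E_\Q\Lambda_k-\E_\Q\Lambda_{k+1}=\E_\Q[\Lambda_k(g_k-\bar g_k)]+\E_\Q[f_k(\bar g_k-\tilde g_k)],
\]
where the Markov property was used in the last term. The first term is at most $\E_0(L_k-K_k)_+\le C\bar k^{-2}$ by \eqref{eq:tail}. In the second, $\bar g_k-\tilde g_k\le K_k\mathbf 1\{G_k>\delta_k\}$. Markov's inequality, \eqref{eq:wordb} with $p=2d$, and \eqref{eq:spread} give
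\[
\Q(G_k>\delta_k)\le C\delta_k^{-2d}K_k^{2d}(m_k+1)^d\,\bar k^{-3d/2+\kappa}\le C\bar k^{-d(3/2-\gamma)+37\kappa}.
\]
By H\"older's inequality and \eqref{eq:flat}, the second term is at most $C\bar k^{-\omega}$. Summing and using \eqref{eq:choice},
\begin{equation}\label{eq:mass}
\sup_k\,(1-\E_\Q\Lambda_k)\le C(k_0^{-1}+k_0^{1-\omega}).
\end{equation}

\emph{Step 4: The attitude error.}
Under $\Q$ the function $\hat z$ is independent of the hidden path, so \eqref{eq:spread} gives $\|\zeta_k\|_2\le C\bar k^{-3/4}$. Using $\zeta_k\le4$, the inequality $\Lambda_k\le\prod_{j<k}g_j$ and the Markov property,
\[
\E\zeta_k\le4(1-\E_\Q\Lambda_k)+\E_\Q[f_kL_k\zeta_k]\le4(1-\E_\Q\Lambda_k)+\|f_k\|_4\|L_k\|_4\|\zeta_k\|_2 .
\]
By \eqref{eq:flat} and \eqref{eq:mass}, this tends to zero as $k_0\to\infty$, uniformly in $k$.

Return to the original system by \eqref{eq:transfer} and \eqref{eq:error}. The error is bounded, so the reverse Fatou lemma shows that the mean of $J$ over our random scenario is at least $4-\sup_k\E\zeta_k-8\eta/r$. Taking $k_0$ large and $\eta$ small proves the theorem.
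\end{proof}

Note that the word length enters only in Step 3. The order of the kinematics enters Step 2 through the convergence of $\sum k^{-3/2}$. Without the bias the corresponding series is $\sum k^{-1/2}$, which diverges.

\subsection{Loss of Lock after Perfect Initialisation}

The proof above starts from a large uncertainty in $\Omega(0)$ and $b_0$. For words of bounded length this is not needed.

\begin{theorem}\label{th:bounded}
Let $\sigma\ge0$ and $\sigma_b,r>0$, and consider a logging observer with $\sup_km_k<\infty$. Let $R(0)=I$, $\Omega(0)=0$, $b_0=0$ and $\theta(t)=\sigma_b\vartheta(t)e_3$. For Wiener-almost every scalar path $\vartheta$,
\[
\liminf_{k\to\infty}\int_k^{k+1}\E\|\hat R-R\|^2\,\td t\ge4 .
\]
\end{theorem}

\begin{proof}
This is the random scenario of Section~\ref{sec:lift} with $d=1$, $k_0=0$ and $\phi_0=0$, for which $R=\bar R$. Condition on $(u,U)$ and keep the notation $L_k,g_k$. The true conditional mean of $\zeta_k$, given the hidden path and $\calM_k$, is $\bar\zeta_k=\E_0[L_k\zeta_k\mid\calM_k]$. Let $A$ be the event $\{\bar\zeta_k\to0\}$.

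Let $\mathcal F_j$ be generated by $\calM_j$ and the hidden path up to time $j$. Let $\Prob^j$ be the true conditional law, given $\mathcal F_j$, of the hidden path and all words. Let $\Q^j$ be the corresponding law when $Z$ is pure noise after time $j$. The proof of Lemma~\ref{lem:spread} gives $\E_{\Q^j}|I_k(z)|^2\le C(k-j)^{-3/2}\|z\|^2$ for $k>j$. By the Cauchy--Schwarz inequality, $\bar\zeta_k^2\le e^\rho\,\E_0[\zeta_k^2\mid\calM_k]$. Hence $\sum_{k>j}\E_{\Q^j}\bar\zeta_k^2<\infty$ and $\Q^j(A)=1$.

The chain rule for relative entropy gives
\[
\mathrm{KL}(\Q^j\,\|\,\Prob^j)=\sum_{k\ge j}\E_{\Q^j}[g_k-1-\log g_k].
\]
The term $k=j$ is at most $\rho/2$. For the others, use
\[
g-1-\log g\le(g-1)^2/g\le K(g-1)^2+K^{-20}g^{-21}\qquad(K\ge1).
\]
Jensen's inequality bounds the mean of $g_k^{-21}$ by that of $L_k^{-21}$. By \eqref{eq:tail} and \eqref{eq:wordb} with $p=2$, the mean of $(g_k-1)^2$ is at most $CK^2(k-j)^{-3/2}+CK^{-21}$. With $K=(k-j)^{1/10}$, term $k$ is at most $C(k-j)^{-6/5}$.

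The relative entropy is thus bounded by a constant $C'$ that depends neither on $j$ nor on the past. Since $\Q^j(A)=1$, data processing gives $\Prob^j(A)\ge e^{-C'}$. L\'evy's zero--one law states that $\Prob^j(A)\to\mathbf 1_A$ almost surely, so $A$ has probability one. Dominated convergence, conditionally on $\vartheta$, and \eqref{eq:error} finish the proof.
\end{proof}

\begin{remark}
If the law of the observer's error is the same for all rotations about $e_3$ that start from rest at the identity, then the conclusion of Theorem~\ref{th:bounded} also holds for a body that never moves.
\end{remark}

\section{OBSERVER DESIGN}

In this section $C$ and $C_1$ depend only on $\yo$. Terms written $O(\cdot)$ or $o(\cdot)$ may depend on the noise levels and, except in word lengths, on the scenario. We assume $\eps\le1/2$, since otherwise the bounds follow from $J\le8$.

\subsection{Observer for Unbiased Measurements}

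We use the innovation of~\cite{Ng19}, but let the estimated directions leave the sphere as in~\cite{Batista12,Martin17}. With $\hat\Omega=u-c$ and zero initial state, consider
\begin{subequations}\label{eq:obs}
\begin{align}
\td\hat y&=-\hat\Omega^\times\hat y\,\td t+\tau^{-1}(\td Y-\hat y\,\td t),\\
\td c&=\tau^{-2}(\hat y_1\times\td Y_1+\hat y_2\times\td Y_2),
\end{align}
\end{subequations}
with output $\hat R=\Pi(\hat y)$. At each integer time $k\ge1$ the nine coordinates of $(\hat y,c)$ are clipped to $[-k^2,k^2]$ and rounded to multiples of $k^{-2}$.

\begin{theorem}\label{th:unbiased}
Let $b\equiv0$ and $\sigma,r>0$. The observer \eqref{eq:obs} has $m_k=O(\log(k+2))$ and satisfies $J\le C\eps^2$ for every motion.
\end{theorem}

\begin{proof}
The errors $\tilde y=\hat y-y$ and $\tilde\Omega=D-c$ obey
\[
\td\tilde y=-(\hat\Omega^\times\tilde y+\tilde\Omega^\times y+\tau^{-1}\tilde y)\,\td t+r\tau^{-1}\td W,\qquad \td\tilde\Omega=\sigma\,\td B-\td c .
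\]
Take the Lyapunov function $\mathcal L=|\tilde y|^2+\tau^2|\tilde\Omega|^2$. The cross terms cancel because $\tilde y_i\cdot(\tilde\Omega\times y_i)=\tilde\Omega\cdot(y_i\times\hat y_i)$. Inside a frame, It\^o's formula, \eqref{eq:eps} and $|\hat y|^2\le2|\tilde y|^2+4$ give
\begin{equation}\label{eq:lyap}
\tau\frac{\td}{\td t}\E\mathcal L=-2\E|\tilde y|^2+6\eps^2+3\sigma^2\tau^3+2\eps^2\E|\hat y|^2\le-\E|\tilde y|^2+17\eps^2 .
\end{equation}
Clipping is nonexpansive in each coordinate, and the amount by which $D(k)$ exceeds the clipping range has $L^2$ norm $O(k^{-2})$. So the reset at time $k$ increases $\sqrt{\E\mathcal L}$ by $O(k^{-2})$. It follows that $\E\mathcal L(t)=O(1+t)$, and that the upward jumps of $\E\mathcal L$ are summable. Integrate \eqref{eq:lyap} and apply \eqref{eq:wahba}.
\end{proof}

\subsection{Observer for a Drifting Bias}

Let $\sigma_b>0$ and $\gamma>\gamma_d$. Choose $\kappa\in(0,1/10]$ with $\gamma_d+5\kappa<\gamma$. The observer restarts on each \emph{stage} $[T,2T)$, where $T$ is a power of two, and outputs $I$ before time one. Let $\ell$ be the power of two in $[T^\kappa,2T^\kappa)$, and put $w=T^{\gamma_d}\ell^3$. The stage is divided into \emph{epochs} of length $\ell$.

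Cover the cube $[-\ell T^{3/2},\ell T^{3/2}]^d$ in $\V_d$ by a grid of $N^d$ half-open cells of side $w$, where $N\asymp T^{1/d}\ell^{-2}$. In each epoch the observer selects one cell. Its guess $c(t)$ for the drift is the centre of that cell plus the component of $u(t)$ in $\V_d^\perp$. In $\calS_d$ this component equals that of $D(t)$.

We first describe the filter used during an epoch $[t_0,t_0+\ell)$. It applies exponential weighting~\cite{Cesa06} to a recording of the demodulated signal.

\emph{Recording.} Let $\dot S=S(u-c)^\times$ with $S(t_0)=I$. Put $\Delta=1/\lceil w\ell\rceil$ and $t_j=t_0+j\Delta$. The filter stores
\[
Z_j=\int_{t_j}^{t_{j+1}}S\,\td Y,
\]
with each coordinate clipped to $[-T,T]$ and rounded to a multiple of $T^{-4}$. This takes $O(w\ell^2\log T)=O(T^\gamma)$ bits. The record is erased after the epoch.

\emph{Candidates.} Let $A=\lceil\ell/\tau\rceil$ and $s_a=t_0+a\tau$ for $0\le a<A$. A code $\xi$ is a sequence of $A$ elements $\xi_a=(\xi_a^1,\xi_a^2,\xi_a^3)\in(\mathbb Z^3)^3$. It defines a copy of the kinematics
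\[
\dot Q=Q(u-\hat D)^\times,\qquad\dot{\hat D}=\hat b,\qquad\dot{\hat b}=0,
\]
started at $(I,0,0)$ and corrected at each $s_a$ by
\[
Q\leftarrow Q\exp(\eps(\xi_a^1)^\times),\qquad\hat D\leftarrow\hat D+\eps\xi_a^2/\tau,\qquad\hat b\leftarrow\hat b+\eps\xi_a^3/\tau^2 .
\]
The code has prior probability $\pi(\xi)\propto\prod_a(1+|\xi_a|)^{-10}$ and makes the predictions $v_j^\xi=S(t_j)Q(t_j)^\top\yo$.

\emph{Estimate.} For $t\in[t_j,t_{j+1})$ the filter outputs
\begin{equation}\label{eq:weights}
\hat R(t)=\Pi\Big(S(t)^\top\sum_\xi p_j(\xi)v_j^\xi\Big),\qquad p_j(\xi)\propto\pi(\xi)\exp\Big(\frac1{2r^2}\sum_{i<j}v_i^\xi\cdot Z_i\Big),
\end{equation}
using the stored $Z_i$. Everything in \eqref{eq:weights} can be recomputed from the record, the cell and $u$. Write $\hat y=\hat R^\top\yo$, and call $\int|\hat y-y|^2\td t$ over the epoch its \emph{loss}.

\begin{lemma}\label{lem:local}
Fix a scenario in $\calS_d$ and an epoch of stage $T$, and let the cell be any function of $(B,B')$. Outside an event of probability $O(T^{-2})$, the following holds. If $|D-c|\le2w$ throughout the epoch, then the loss is at most $C_1\eps^2\ell$.
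\end{lemma}

\begin{proof}
We may take $T$ large. First we construct a good code $\xi^*$, depending only on $(B,B')$. At each $s_a$, round the ideal correction to integers. After this correction, the angle between $Q$ and $R$ is at most $\eps$, and so are $\tau|\hat D-D|$ and $\tau^2|\hat b-b|$. Put
\[
\eta_a=1+\tau^{-1/2}\sup_{0\le t\le\tau}\big(|B(s_a+t)-B(s_a)|+|B'(s_a+t)-B'(s_a)|\big).
\]
By \eqref{eq:eps} and the identity $\frac{\td}{\td t}(QR^\top)=Q(D-\hat D)^\times R^\top$, the same three quantities are at most $3\eps\eta_a$ until the next correction. Hence $|\xi^*_{a+1}|\le C\eta_a$.

The $\eta_a$ are independent, with a fixed law that has Gaussian tails. Outside an event of probability $O(T^{-2})$ we thus have $\sum_a\eta_a^2\le CA$. The Gaussian tails of $D(t_0)$ and $b(t_0)$ likewise give $|\xi_0^*|\le T^2$. Consequently
\begin{equation}\label{eq:code}
-\log\pi(\xi^*)\le C(A+\log T)\le C\ell/\tau .
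\end{equation}

Condition on such $(B,B')$, and assume $|D-c|\le2w$. The demodulated signal $v=Sy$ satisfies $|\dot v|\le\sqrt2|D-c|$. On $[t_j,t_{j+1}]$ it therefore stays within $C/\ell$ of its mean $v_j$. With $\tilde v_j^\xi=v_j^\xi-v_j$, we obtain
\begin{equation}\label{eq:comp}
\Sigma:=\sum_j\Delta|\tilde v_j^{\xi^*}|^2\le C\eps^2\tau\sum_a\eta_a^2+C/\ell\le C\eps^2\ell .
\end{equation}

Consider the weights formed from the unrounded $Z_j=\Delta v_j+r\sqrt\Delta\,\mathsf n_j$, where the $\mathsf n_j$ are independent standard Gaussian vectors. Since $|v_j^\xi|^2=2$ for every code, $p_j(\xi)$ is proportional to $\pi(\xi)e^{H_j(\xi)}$, where
\[
H_j(\xi)=\sum_{i<j}\Big(\frac{\sqrt\Delta}{2r}\,\tilde v_i^\xi\cdot\mathsf n_i-\frac\Delta{4r^2}|\tilde v_i^\xi|^2\Big).
\]
The exponential of term $i$ has mean $\exp(-\Delta|\tilde v_i^\xi|^2/(8r^2))$, which is at most $1-\Delta|\tilde v_i^\xi|^2/(16r^2)$ once $\Delta\le r^2$. Let $\mathcal E_j=\sum_\xi p_j(\xi)|\tilde v_j^\xi|^2$. It follows that
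\[
\exp\Big(\frac\Delta{16r^2}\sum_{i<j}\mathcal E_i\Big)\sum_\xi\pi(\xi)e^{H_j(\xi)}
\]
is a supermartingale starting at one. Its final value is at most $T^2$ except with probability $T^{-2}$. The final value of $-H_j(\xi^*)$ is Gaussian with mean and variance both equal to $\Sigma/(4r^2)$. It is therefore at most $\Sigma/(2r^2)+2\log T$ except with probability $T^{-2}$. Keep only $\xi^*$ in the sum and use \eqref{eq:code} and \eqref{eq:comp} to get
\[
\sum_j\Delta\,\mathcal E_j\le16r^2\big(4\log T-\log\pi(\xi^*)\big)+8\Sigma\le C\eps^2\ell .
\]

There are at most $T^2$ samples, and clipping occurs with probability $O(T^{-2})$. Rounding changes the exponents in \eqref{eq:weights} by $o(1)$, uniformly in $\xi$, and so multiplies each weight by at most two. Jensen's inequality and \eqref{eq:wahba} now give $|\hat y-y|^2\le C(\mathcal E_j+\ell^{-2})$ on $[t_j,t_{j+1})$, which proves the lemma.
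\end{proof}

It remains to select the cells. For some motions a wrong cell also gives a good attitude estimate, so the observer tests the loss directly and makes no attempt to identify $D$. It computes
\[
\hat{\mathcal E}=4\ell-2\int_{t_0}^{t_0+\ell}\hat y\cdot\td Y,
\]
storing the contribution of each frame to the integral with the same clipping and rounding as above. The epoch is \emph{accepted} if $\hat{\mathcal E}\le(C_1+1)\eps^2\ell$, and \emph{rejected} otherwise.

Number the cells lexicographically from $1$ to $N^d$, and group the epochs into \emph{periods} of $\lfloor T^{1-1/d}\ell\rfloor$ epochs. The selected cell is given by a pointer that starts at $1$ and is confined to $\{1,\dots,N^d\}$. It moves forward by one after each rejected epoch, and back by $3N^{d-1}$ at the start of each new period.

\begin{theorem}\label{th:upper}
Let $\sigma\ge0$, $\sigma_b,r>0$, $d\in\{1,3\}$ and $\gamma>\gamma_d$. The observer just described has $m_k=O(k^\gamma)$ and satisfies
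\[
\sup_{\calS_d}J\le C\big(\sigma^{1/2}r^{3/2}+\sigma_b^{1/3}r^{5/3}\big),
\]
where $C$ depends only on the reference directions.
\end{theorem}

\begin{proof}
The record, the test data and the pointer take $O(T^\gamma)$ bits during stage $T$. Fix a scenario. With probability $1-o(1)$, for all $t,t'\le2T$,
\[
|D(t)|\le\ell T^{3/2},\qquad|D(t)-D(t')|\le\ell T^{1/2}\max(1,|t-t'|).
\]
A period lasts at most $T^{1-1/d}\ell^2$, so $D$ then moves by at most $w$ in each period. Define the \emph{true cell} of a period as the cell containing the $\V_d$ component of $D$ at its start. The corresponding guess satisfies $|D-c|\le2w$ throughout the period. The indices of consecutive true cells differ by at most $1+N+\dots+N^{d-1}\le3N^{d-1}$.

Since $|\hat y|^2=|y|^2=2$, the unrounded $\hat{\mathcal E}$ differs from the loss by $2r\int\hat y\cdot\td W$, which is a centred Gaussian of variance $8r^2\ell$. Apply Lemma~\ref{lem:local} to the true cell of each epoch, whether or not it is selected. A union bound over at most $T$ epochs shows that, with probability $1-o(1)$, every epoch has two properties. The stored $\hat{\mathcal E}$ is within $\eps^2\ell$ of the loss, and selecting the true cell gives a loss of at most $C_1\eps^2\ell$.

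On these events the true cell is never rejected. By induction, the pointer never exceeds the index of the current true cell. Each rejection thus advances the pointer, and there are $O(N)$ periods. The number of rejections is at most
\[
N^d+3N^{d-1}\,O(N)=O(T\ell^{-2d}).
\]
A rejected epoch has loss at most $8\ell$, and an accepted epoch has loss at most $(C_1+2)\eps^2\ell$. The expected total loss of the stage is therefore at most $(C_1+2)\eps^2T+o(T)$. Sum over the stages and apply \eqref{eq:wahba}.
\end{proof}

\section{CONCLUSIONS}

For attitude observation from angular acceleration and two directions in white noise, a random walk bias changes the kind of estimator needed for a guarantee over all motions. Without the bias, nine states of logarithmic word length suffice. With it, the memory must grow as a power of time, with critical exponent $7/6$ for general motions and $1/2$ for a known fixed axis. A digital observer with a fixed number of states and polylogarithmic word length must therefore rely on something further, such as a restriction on the motion or the centripetal signals of the array.

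The motions used in the lower bounds have unbounded speed, and for $d=3$ their spin axis varies increasingly fast. The theorems do not limit designs intended only for bounded speeds. The observer of Theorem~\ref{th:upper} establishes the exponent, and no claim is made about its computational cost. Three questions remain open: the behaviour exactly at $\gamma=\gamma_d$, the memory needed for an unknown constant bias, and the memory needed when the centripetal signals are used.

\begin{thebibliography}{99}

\bibitem{Aguirre85}
S.~Aguirre. Acquisition times of carrier tracking sampled data phase-locked loops. \emph{TDA Progress Report} 42-84, Jet Propulsion Laboratory, 1985.

\bibitem{Barnes20}
L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem{Barrau17}
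A.~Barrau and S.~Bonnabel. The invariant extended Kalman filter as a stable observer. \emph{IEEE Transactions on Automatic Control}, 62(4), 2017.

\bibitem{Batista12}
P.~Batista, C.~Silvestre, and P.~Oliveira. Globally exponentially stable cascade observers for attitude estimation. \emph{Control Engineering Practice}, 20(2), 2012.

\bibitem{Bolthausen89}
E.~Bolthausen. A note on the diffusion of directed polymers in a random environment. \emph{Communications in Mathematical Physics}, 123, 1989.

\bibitem{Braverman16}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In \emph{ACM Symposium on Theory of Computing}, 2016.

\bibitem{Burkholder73}
D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1(1), 1973.

\bibitem{Carlsson22}
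H.~Carlsson, I.~Skog, G.~Hendeby, and J.~Jald\'en. Inertial navigation using an inertial sensor array. arXiv:2201.11983, 2022.

\bibitem{Cesa06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Chen14}
X.~Chen. A Fourier restriction theorem based on convolution powers. \emph{Proceedings of the American Mathematical Society}, 142, 2014. arXiv:1211.6501.

\bibitem{ChenSeeger17}
X.~Chen and A.~Seeger. Convolution powers of Salem measures with applications. \emph{Canadian Journal of Mathematics}, 69, 2017.

\bibitem{Fornasier25}
A.~Fornasier, Y.~Ge, P.~van Goor, R.~Mahony, and S.~Weiss. Equivariant symmetries for inertial navigation systems. \emph{Automatica}, 2025.

\bibitem{Ledoux96}
M.~Ledoux. Isoperimetry and Gaussian analysis. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1648. Springer, 1996.

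\bibitem{Mahony08}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin. Nonlinear complementary filters on the special orthogonal group. \emph{IEEE Transactions on Automatic Control}, 53(5), 2008.

\bibitem{Martin17}
P.~Martin and I.~Sarras. A global observer for attitude and gyro biases from vector measurements. In \emph{IFAC World Congress}, 2017.

\bibitem{Nair04}
G.~N. Nair and R.~J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM Journal on Control and Optimization}, 43(2), 2004.

\bibitem{Ng20}
Y.~Ng, P.~van Goor, T.~Hamel, and R.~Mahony. Equivariant systems theory and observer design for second order kinematic systems on matrix Lie groups. In \emph{IEEE Conference on Decision and Control}, 2020.

\bibitem{Ng19}
Y.~Ng, P.~van Goor, R.~Mahony, and T.~Hamel. Attitude observation for second order attitude kinematics. In \emph{IEEE Conference on Decision and Control}, pages 2536--2542, 2019. arXiv:2104.06596.

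\bibitem{Raz17}
R.~Raz. A time-space lower bound for a large class of learning problems. In \emph{IEEE Symposium on Foundations of Computer Science}, 2017.

\bibitem{Shamir14}
O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{Shmerkin16}
P.~Shmerkin and V.~Suomala. A class of random Cantor measures, with applications. arXiv:1603.08156, 2016.

\bibitem{Viterbi63}
A.~J. Viterbi. Phase-locked loop dynamics in the presence of noise by Fokker--Planck techniques. Technical Report 32-427, Jet Propulsion Laboratory, 1963.

\bibitem{Wu26}
Z.~Wu, Z.~Wang, and M.~Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

\end{thebibliography}

\end{document}
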